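# Nonlinearity as a Defense: Limits of Stealthy False Data Injection with Noisy State Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khazraei and Pajic showed that an attacker who knows the state exactly can destabilize an incrementally unstable plant while staying stealthy to every detector for all time. For linear plants, no state knowledge is needed. We study nonlinear plants whose state the attacker sees only through sensors with Gaussian noise, however small. The plant is input affine, with a constant input matrix and Gaussian noise. The controller adds a private Gaussian watermark and keeps the attack-free loop bounded in probability.

First, suppose that the drift is locally Lipschitz and proper, the process noise is nondegenerate, and all sensors, including the attacker's, are uniformly smooth far from the origin. We show that one sensor with a conical peak then rules out stealthy divergence, *even if the attacker reads and overwrites every sensor*. Second, we give a necessary and sufficient condition for controllable and observable Lur'e plants with saturating nonlinearities, assuming input-side process noise, a right-invertibility condition, and linear attacker sensors. Such a plant is attackable exactly when some unstable mode is invisible both to the trusted sensors and to the nonlinearities. Our results are qualitative and give no practical bound on the detection delay.

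## I. Introduction

An unstable linear plant cannot be protected once its sensors are compromised. The attacker subtracts a growing free response from the measurements, and the state diverges while the data look normal. Mo and Sinopoli [2], and later Jovanov and Pajic [3], characterized this vulnerability for residual-based detectors through the unstable eigenvectors that the trusted sensors do not see.

Khazraei and Pajic [1] extended the attack to nonlinear plants, under a stealthiness requirement that covers every intrusion detector (ID) and every horizon. In their attack model I, the attacker knows the state exactly, and the Kullback–Leibler (KL) divergence of the data stays small forever. In their attack model II, the attacker has only noisy measurements and does not see the control input. Their KL bound for this model grows linearly with time, so it does not certify lasting stealth. They also observe that simpler plants require less knowledge, down to no state knowledge for linear plants. This leaves a basic question open: *is the need for exact state knowledge a feature of one attack design, or does nonlinearity obstruct all attacks?*

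The question has content only if the controller has private randomness. Otherwise, an attacker who overwrites all sensors can report a simulated copy of the loop. The standard source of such randomness is a watermark added to the input [4]. Existing watermarking results do not answer the question. The tests of Satchidanandan and Kumar [5] force a residual distortion to have zero average power, which does not bound the state of an unstable plant. An extension to nonlinear vehicle models [7] has a conclusion of the same type. Other guarantees concern restricted attacks, such as generalized replay on linear plants [6] and replay on nonlinear plants [8].

Two further works are close in spirit. Griffioen, Weerakkody and Sinopoli [9] use nonlinear sensors for defense, with secret time-varying coefficients. Our nonlinearities are fixed and public. Alisic and Amin [10] show that a fixed spoofing displacement on a Lie group transfers between operating conditions only if it commutes with the flow. We treat arbitrary causal, randomized attacks in the presence of noise.

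### A. Paper Contribution and Organization

We work with input-affine plants with a constant input matrix, Gaussian noise, and a Gaussian watermark of any positive covariance. The attack-free loop need only be bounded in probability.

First, Theorem 1 shows that one *compromised* sensor with a conical peak secures any plant with locally Lipschitz, proper drift and nondegenerate process noise. All sensors, including the attacker's, must be uniformly smooth outside a ball. The exact-state attack of [1] is unaffected by this defense. Thus exact knowledge and arbitrarily accurate knowledge lead to opposite outcomes.

Second, Theorem 2 decides vulnerability for Lur'e plants with saturating nonlinearities and any set of compromised sensors. It assumes input-side process noise, controllability, observability, right invertibility and linear attacker sensors. The criterion is the linear eigenvector test, with the argument of each nonlinearity counted as a trusted sensor.

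Both proofs use one idea. Gaussian likelihoods satisfy a three-point convexity inequality, and no processing of the data can destroy it. This is an instance of Blackwell's comparison of experiments [11]. Far from the nonlinearity, everything the attacker can report essentially obeys the inequality. Near the nonlinearity, honest measurements violate it. The watermark makes the violation measurable.

Section II gives two Gaussian lemmas. Sections III and IV define the model and the objectives. Section V proves the main results, Section VI gives examples, and Section VII concludes.

*Notation.* Norms are Euclidean. $\mathbf P$ and $\mathbf Q$ denote probability without and with an attack. A sequence $z_t$ is *bounded in probability* if $\sup_t\mathbf P(\|z_t\|>b)\to0$ as $b\to\infty$. Unnumbered positive constants $c,c'$ may change between formulas.

## II. Preliminaries

**Lemma 1 (Three-point inequality).** Let $M_0$ and $M_\pm$ be the images of $\mathcal N(\mu,I)$ and $\mathcal N(\mu+a_\pm,I)$ under one Markov kernel. Suppose that $\sigma,\kappa_+,\kappa_->0$ satisfy
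$$4\kappa_+\kappa_-\ \ge\ \exp\Big(\sigma\|a_++a_-\|+\tfrac12\|a_+\|^2+\tfrac12\|a_-\|^2\Big).$$
Then every bounded measurable $\chi\ge0$ satisfies
$$\int\chi\,d(M_0-\kappa_+M_+-\kappa_-M_-)\le e^{-\sigma^2/2}\sup\chi .$$

*Proof.* Let $p_0,p_\pm$ be the three Gaussian densities. At the point $\mu+z$,
$$\log\frac{p_0^2}{p_+p_-}=-z^T(a_++a_-)+\tfrac12\|a_+\|^2+\tfrac12\|a_-\|^2 .$$
Outside a set of $p_0$-probability at most $e^{-\sigma^2/2}$, this gives
$$p_0\le2\sqrt{\kappa_+\kappa_-p_+p_-}\le\kappa_+p_++\kappa_-p_-.$$
Multiply by the average of $\chi$ under the kernel and integrate. ∎

**Lemma 2 (Exponential weights).** Fix a vector $Y$ and let $v\sim\mathcal N(0,R)$ with $R\succ0$. There are a constant $C_0$ and a continuous function $G$, with $0<G(z)\le c'e^{-c\|z\|^2}$, such that the following holds. For every $\Lambda\ge1$, some continuous, compactly supported $E_\Lambda$ with $0\le E_\Lambda\le e^{C_0\Lambda^2}$ satisfies
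$$\mathbb E\,E_\Lambda(z+v)=e^{\Lambda Y^Tz}G(z)\qquad\text{for all }z .$$

*Proof.* Let $g$ be the density of $v$, and let $\beta$ be a continuous probability density supported in the unit ball. Set
$$E_\Lambda(\Lambda RY+\zeta)=\beta(\zeta)\exp\big(\tfrac12\Lambda^2Y^TRY+\Lambda Y^T\zeta\big).$$
Expanding the square in $g(\Lambda RY+\zeta-z)$ gives the identity with $G(z)=\int\beta(\zeta)g(\zeta-z)\,d\zeta$. ∎

## III. System and Attack Model

*1) Plant.* For $t\ge0$,
$$x_{t+1}=f(x_t)+B(u_t+w_t)+\tilde w_t,\qquad y_t=h(x_t)+v_t .\tag{1}$$
Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The maps $f,h$ are continuous, and $B$ has rank $m\ge1$. All noise sequences in this paper are i.i.d., zero-mean Gaussian, and independent of each other and of $x_0$. The covariances $R_w$ and $R_v$ are positive definite. We consider two types of process noise, which coincide when $m=n$.

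- The noise is *nondegenerate* if $\tilde w_t$ has a nondegenerate law on a subspace complementary to the range of $B$. Then some matrix $P$ satisfies $PB=I$ and $P\tilde w_t=0$.
- The noise is *input-side* if $\tilde w_t=0$.

The input-affine model of [1] is $x_{t+1}=f(x_t)+Bu_t+w_t^0$, where $w^0_t$ has covariance $R\succ0$. It is of the first type: take $P=(B^TR^{-1}B)^{-1}B^TR^{-1}$, $w=Pw^0$ and $\tilde w=w^0-Bw$.

*2) Control unit.* The controller receives $y^c_t$, which equals $y_t$ in the absence of an attack. From a deterministic initial condition, it computes
$$\mathcal X_t=f_c(\mathcal X_{t-1},u_{t-1},y_t^c),\qquad u_t=h_c(\mathcal X_t)+e_t .$$
The maps $f_c,h_c$ are continuous. The watermark $e_t$ is private Gaussian noise with any covariance $R_e\succ0$.

**Assumption 1.** Without an attack, $(x_t,\mathcal X_t)$ is bounded in probability.

This assumption is in force throughout. Incremental stability is not needed.

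*3) Attack model.* The attacker knows all models and noise laws. It reads all of $y_t$ and also has its own sensors,
$$y_t'=h'(x_t)+v'_t,$$
where $h'$ is continuous and $v'_t$ has any covariance $R'\succ0$. It chooses $y_t^c$ as an arbitrary measurable function of $(y_k,y'_k)_{k\le t}$ and of an independent random seed. The only constraint is that $y^c_t$ agrees with $y_t$ outside a set $\mathcal K$ of compromised sensors. This combines both cases of attack model II in [1], with Gaussian side measurements. We write $x_t$ for the true state under both $\mathbf P$ and $\mathbf Q$.

*4) Intrusion detector.* An ID is any binary function $D$ of the received measurements and applied inputs up to some finite time. The value $1$ is an alarm.

## IV. Formalizing Stealthiness and Security

Following [1], an attack is *$\epsilon$-stealthy* if $\mathbf Q(D=1)-\mathbf P(D=1)\le\epsilon$ for every ID.

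**Definition 1.** The system is *perfectly attackable* if, for every $\epsilon>0$, some $\epsilon$-stealthy attack makes $\|x_t\|\to\infty$ in probability.

By Assumption 1, the deviation from the attack-free trajectory, which is the impact measure in [1], then diverges as well.

**Definition 2.** The system is *secure* if, for every $\delta>0$, there are $\alpha$ and $T$ with the following property. For every $t$, some ID $D_t$ using data up to time $t+T$ satisfies
$$\mathbf P(D_t=1)\le\delta,\qquad \mathbf Q(\|x_t\|\ge\alpha,\ D_t=0)\le\delta\quad\text{for every attack.}$$

The detector may depend on the attacker's sensor model $(h',R')$, but not on its strategy. Security is stronger than the negation of Definition 1.

**Lemma 3.** Suppose that the system is secure, and let $\delta>0$.

(i) There is an $\alpha$ such that every $\epsilon$-stealthy attack satisfies $\sup_t\mathbf Q(\|x_t\|\ge\alpha)\le\epsilon+2\delta$. In particular, an attack that makes the state diverge in probability is not $\epsilon$-stealthy for any $\epsilon<1$.

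(ii) For every sequence $\varrho_t\to\infty$, there is one sequential detector whose probability of ever raising a false alarm is at most $\delta$. Under every attack, it alarms almost surely on the event that $\|x_t\|\ge\varrho_t$ for all large $t$.

*Proof.* For (i), stealthiness gives $\mathbf Q(D_t=1)\le\epsilon+\delta$. For (ii), let $\alpha_j$ correspond to the level $\delta2^{-j}$, $j\ge1$. Run the corresponding tests at times $t_j\to\infty$ with $\varrho_{t_j}\ge\alpha_j$, and apply the Borel–Cantelli lemma. ∎

## V. Vulnerability Analysis under Noisy State Knowledge

### A. From Watermarks to Tests

Fix a horizon $N$ and consider an open-loop experiment. Start (1) at $x$, and replace the first $N$ values of $u+w$ by a deterministic sequence $d=(d_0,\dots,d_{N-1})$. Pass $(y_k,y'_k)_{k=1}^N$ through any Markov kernel into $\mathbb R^{pN}$ that does not depend on $d$. We call the resulting family of laws $M(\cdot\,|d)$ a *channel from $x$*. The *honest channel* $M_x$ returns $(y_1,\dots,y_N)$. Write
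$$\langle\Phi,M\rangle=\iint\Phi(d,y)\,M(\mathrm dy|d)\,\mathrm dd .$$

**Definition 3.** A continuous, compactly supported $\Phi$ is a *probe of radius $b$ for $F\subseteq\mathbb R^n$* if

- (P1) $\langle\Phi,M_x\rangle\ge4\cdot\mathbf 1\{\|x\|\le b\}-\frac14$ for all $x\in\mathbb R^n$;
- (P2) $\langle\Phi,M\rangle\le\frac14$ for every channel $M$ from every $x\in F$.

Our probes have the form
$$\Phi(d,y)=\chi(d,y)-\kappa_+\chi(d-\Delta,y)-\kappa_-\chi(d+\Delta,y)$$
with $\chi\ge0$. For such a probe,
$$\langle\Phi,M\rangle=\iint\chi(d,y)\big[M(\mathrm dy|d)-\kappa_+M(\mathrm dy|d+\Delta)-\kappa_-M(\mathrm dy|d-\Delta)\big]\mathrm dd.\tag{2}$$

Let $\mathcal G_t$ be generated by $x_0$, the attacker's seed, the measurement noises up to time $t$, and the process noises and watermarks before time $t$. Given $\mathcal G_t$, every attack defines a channel from $x_t$. The next lemma lets the ID evaluate a probe on this channel from closed-loop data.

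**Lemma 4.** For every probe of radius $b$ for $F$, there is a statistic $\Psi_t$ with the following properties. It is a fixed bounded function of $\mathcal X_t$, $u_t,\dots,u_{t+N-1}$ and $y^c_{t+1},\dots,y^c_{t+N}$. Without an attack,
$$\mathbb E[\Psi_t|\mathcal G_t]\ge4\cdot\mathbf 1\{\|x_t\|\le b,\ \|\mathcal X_t\|\le b\}-\tfrac12 .$$
Under every attack, $\mathbb E[\Psi_t|\mathcal G_t]\le\frac12$ whenever $x_t\in F$.

*Proof.* Let $g_w$ and $g_e$ be the densities of $N$ consecutive values of $w$ and $e$. Wiener's theorem [13] states that the translates of an integrable function span a dense subspace of $L^1$ if its Fourier transform has no zeros. Hence convolutions of $g_w$ with continuous, compactly supported functions are dense in $L^1$.

Approximate $\Phi$ by a function that is constant in $y$ on each of finitely many small cubes, and apply this density on each cube. We obtain a bounded, compactly supported $\Theta(u,y)$ such that, with convolution in the first variable,
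$$\int\sup_y\big|(\Theta*g_w)(d,y)-\Phi(d,y)\big|\,\mathrm dd\le\tfrac14 .\tag{3}$$

With $u,e,y^c$ denoting the signals in the window, define the importance-weighted statistic
$$\Psi_t=\mathbf 1\{\|\mathcal X_t\|\le b\}\,\frac{\Theta(u,y^c)}{g_e(e)} .$$
When $\Psi_t\neq0$, the inputs and reports in the window are bounded. By continuity, so are the controller states and $e_k=u_k-h_c(\mathcal X_k)$. Thus $\Psi_t$ is bounded.

Condition on $\mathcal G_t$ and on all noises in the window except $e$. Then $y^c$ is a function $y^c(u)$ of the inputs, and $\mathcal X_k$ depends only on inputs before time $k$. The map $u\mapsto e$ is therefore a triangular shear and preserves Lebesgue measure. For $\|\mathcal X_t\|\le b$, averaging $\Psi_t$ over $e$ gives $\int\Theta(u,y^c(u))\,\mathrm du$.

Averaging over the other noises and substituting $d=u+w$ gives
$$\mathbb E[\Psi_t|\mathcal G_t]=\langle\Theta*g_w,M\rangle,$$
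where $M$ is the channel defined by the attack. Now apply (3), (P1) and (P2). For $\|\mathcal X_t\|>b$, both claims are trivial. ∎

We next average these statistics. Fix $\delta>0$, and use Assumption 1 to choose $b$ with
$$\mathbf P(\|x_t\|>b\text{ or }\|\mathcal X_t\|>b)\le\frac{\delta}{4n}\qquad\text{for all }t.\tag{4}$$
Take finitely many probes of radius $b$ and horizon $N$, for sets $F_j$, with statistics $\Psi^j$. A *schedule* of length $L$ selects, for each slot $l=0,\dots,L-1$, an index $j_l$ and a start time
$$t_l\in l(N+n)+\{0,\dots,n-1\}.$$
Given a family $\Pi$ of schedules, the *schedule test at time $t$* alarms if
$$\sum_{l}\Psi^{j_l}_{t+t_l}\le\tfrac32L\qquad\text{for some schedule in }\Pi .$$

**Lemma 5.** There is a $c>0$, independent of $t$, $L$ and $\Pi$, such that the false alarm probability is at most $\delta+|\Pi|e^{-cL}$. Moreover, for every attack and every $\mathcal G_t$-measurable choice of a schedule in $\Pi$,
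$$\mathbf Q\big(\text{no alarm, and }x_{t+t_l}\in F_{j_l}\text{ for all }l\big)\le e^{-cL}.$$

*Proof.* The windows of a schedule do not overlap. By the Azuma–Hoeffding inequality, conditionally on $\mathcal G_t$, the sum exceeds the sum of its conditional means by $L$ or more with probability at most $e^{-cL}$. The same holds for the opposite deviation.

On the event in the second claim, the conditional means add up to at most $L/2$, while the sum exceeds $3L/2$. This proves that claim.

For the first claim, call a slot bad if the event in (4) occurs at one of its $n$ possible start times. By Markov's inequality, at most $L/4$ slots are bad with probability at least $1-\delta$. In that case the conditional means add up to at least $5L/2$ for every schedule. A union bound completes the proof. ∎

### B. Security of Nonlinear, Input Affine Systems

**Theorem 1.** Suppose that the process noise is nondegenerate and that:

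1. $f$ is locally Lipschitz and proper, that is, $\|f(x)\|\to\infty$ as $\|x\|\to\infty$;
2. outside some ball, $h$ and $h'$ have bounded, uniformly continuous Jacobians;
3. the first sensor has a conical peak: for some $x^*$ and $c_0>0$,
$$h_1(x^*)-h_1(x)\ge c_0\min\{\|x-x^*\|,1\}\qquad\text{for all }x.$$

Then the system is secure, even if all sensors are compromised.

*Proof.* Fix $\delta$ and choose $b$ by (4). We construct a probe with $N=2$ for $F=\{\|x\|\ge R\}$, with $R$ large.

*Step 1: the peak determines the input.* In the open-loop experiment, put
$$U=h_1(x_1)+h_1(x_2)-2h_1(x^*),\qquad d^*=P(x^*-f(x^*)).$$
We have $d_1=P(x_2-f(x_1))$. If $x_1$ and $x_2$ are both within distance $1$ of $x^*$, local Lipschitz continuity gives
$$\|d_1-d^*\|\le c\,(\|x_1-x^*\|+\|x_2-x^*\|).$$
Otherwise $U\le-c_0$. Hence there is a $c_1>0$ such that, for all initial states and all values of $\tilde w$,
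$$U\le-c_1\min\{\|d_1-d^*\|,1\}.\tag{5}$$

*Step 2: the probe.* Apply Lemma 2 to the noise $(v_1,v_2)$, with the vector $Y$ that selects the first sensor at both times. Put $C_1=C_0+c_1$ and $\sigma_0=\sqrt{2C_1+2}$. Let $\bar h=(R_v^{-1/2}h,\,R'^{-1/2}h')$, and fix a unit vector $\xi\in\mathbb R^m$.

By condition 2, we can choose $s\in(0,1]$ and a ball $\mathcal B$ such that, for all $z\notin\mathcal B$, the vectors $a_\pm=\bar h(z\pm sB\xi)-\bar h(z)$ satisfy
$$\|a_\pm\|\le c,\qquad\sigma_0\|a_++a_-\|\le c_1s/4 .\tag{6}$$
Indeed, the second difference is $o(s)$ uniformly in such $z$. Set $\gamma=c_1s/12$ and $\Delta=(0,s\xi)$.

Choose a small ball $\mathcal O$ around $x^*$ such that $x_1,x_2\in\mathcal O$ implies $U\ge-\gamma$ and $\|d_1-d^*\|\le s/4$. For $x_1\in\mathcal O$ and $\|x\|\le b$, the input $d_0=P(x_1-f(x))$ has norm at most some $b'$.

Take a continuous, compactly supported function $\omega(d)\in[0,1]$. Let it vanish when $\|d_1-d^*\|\ge s/2$, and equal $1$ when $\|d_1-d^*\|\le s/4$ and $\|d_0\|\le b'$. With $\mu^*=(h(x^*),h(x^*))$, define
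$$\chi(d,y)=e^{2\gamma\Lambda}\omega(d)E_\Lambda(y-\mu^*),\qquad\kappa_\pm=e^{3\gamma\Lambda}.$$

*Step 3: honest reports.* By Lemma 2, for any input $d'$,
$$\int\chi(d,y)M_x(\mathrm dy|d')=e^{2\gamma\Lambda}\omega(d)\,\mathbb E_{\tilde w}\big[e^{\Lambda U}G\big((h(x_1),h(x_2))-\mu^*\big)\big].$$
If $\omega(d)>0$ and $d'=d\pm\Delta$, then (5) gives $U\le-6\gamma$. The two negative terms in (2) are thus $O(e^{-\gamma\Lambda})$, uniformly in $x$.

The measure $\mathrm dd\otimes\operatorname{law}(\tilde w)$ induces a density on $(x_1,x_2)$. Since the noise is nondegenerate, this density is bounded below on $\mathcal O^2$, uniformly over $\|x\|\le b$. For such $x$, the positive term is therefore at least $ce^{\gamma\Lambda}$. Hence (P1) holds for large $\Lambda$.

*Step 4: forged reports.* Condition on $\tilde w$. Changing $d$ to $d\pm\Delta$ leaves $x_1$ unchanged and moves $x_2$ by $\pm sB\xi$. Suppose that $x_2\notin\mathcal B$, and take $\sigma=\sigma_0\Lambda$. By (6), the exponent in Lemma 1 is at most $3\gamma\Lambda+c^2$. Since $4\kappa_+\kappa_-=4e^{6\gamma\Lambda}$, the lemma applies for large $\Lambda$.

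As $\sup\chi\le e^{C_1\Lambda^2}$, every channel from $x$ satisfies
$$\langle\Phi,M\rangle\le c'\Big(e^{-\Lambda^2}+e^{C_1\Lambda^2}\sup_{d\in\operatorname{supp}\omega}\Pr(x_2\in\mathcal B)\Big).$$
Fix $\Lambda$ large. Since $f$ is proper, the supremum tends to $0$ as $\|x\|\to\infty$. This proves (P2) for some $R$.

*Step 5: the detector.* Use the schedule test with a single schedule, and with $L$ such that $e^{-cL}\le\delta$. Put $T=L(N+n)$. Choose $b_1$, independently of $t$, so that on $[t,t+T]$ the attack-free inputs exceed $b_1$ with probability at most $\delta$, and likewise for the process noises. Let the ID also alarm if an input in this interval exceeds $b_1$.

By properness, there is an $\alpha$ such that $\|x_t\|\ge\alpha$, with inputs and noises bounded by $b_1$, implies $\|x_{t+k}\|\ge R$ for all $0\le k\le T$. By Lemma 5, the two probabilities in Definition 2 are at most $3\delta$ and $2\delta$. As $\delta$ is arbitrary, the system is secure. ∎

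Theorem 1 gives a design rule. Any system satisfying its other hypotheses becomes secure after adding one sensor that reads $-\min\{\|x-x^*\|,1\}$ plus Gaussian noise of any positive variance. This sensor needs no authentication, and the feedback law can ignore it. Properness is a mild condition: it holds for every homeomorphism of $\mathbb R^n$, including the flow maps of complete vector fields.

**Remark 1.** The proof conditions on $\mathcal G_t$ and uses windows of length two. Theorem 1 therefore remains true if the attacker also learns the exact state with a delay of two steps.

### C. A Necessary and Sufficient Condition for Lur'e Systems

We now show that smooth nonlinearities already present in a plant can play the same role. Consider
$$x_{t+1}=Ax_t+B\big(u_t+w_t+\varphi(x_t)\big),\qquad y_t=Cx_t+\psi(x_t)+v_t,\tag{7}$$
where
$$\varphi(x)=\sum_{j=1}^r\varphi_j(H_jx),\qquad\psi(x)=\sum_{j=1}^r\psi_j(H_jx),$$
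and $H_1,\dots,H_r$ are the rows of a matrix $H$. Let $X_t(d)$ denote the linear response, defined by $X_{t+1}=AX_t+Bd_t$ and $X_0=0$. We assume:

- **(L1)** The rows $H_j$ are nonzero and pairwise nonparallel. Each map $(\varphi_j,\psi_j):\mathbb R\to\mathbb R^{m+p}$ is Lipschitz, nonconstant, and has finite limits at $\pm\infty$.
- **(L2)** $(A,B)$ is controllable and $(A,C)$ is observable.
- **(L3)** There is a $\nu\ge1$ such that, for each $a\in\mathbb R^n$, some input gives $HX_\nu=Ha$ and $HX_t=0$ for all $t\ne\nu$.

Condition (L3) is right invertibility onto the range of $H$. It is automatic in two cases.

- If $m=n$, take $\nu=1$. This case includes fully actuated plants whose drift is a linear map plus a one-hidden-layer sigmoidal network.
- If $r=1$, take $\nu$ to be the relative degree of $(A,B,H)$ and solve for the inputs recursively.

Let $C_{\rm tr}$ consist of the rows of $C$ for the sensors outside $\mathcal K$. It may be empty.

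**Theorem 2.** Let (7) satisfy (L1)–(L3), and let $h'$ be linear. Consider the condition
$$Aq=\lambda q,\quad|\lambda|\ge1,\quad C_{\rm tr}q=0,\quad Hq=0\qquad\text{for some }q\in\mathbb C^n\setminus\{0\}.\tag{8}$$

(a) If (8) holds, the system is perfectly attackable, by adding a deterministic sequence to the compromised sensors.

(b) If (8) fails, the system is secure.

Part (b) uses the following lemma, which is proved in the Appendix.

**Lemma 6.** Under the hypotheses of Theorem 2 with $r\ge1$, there are integers $1\le\tau\le N$, depending only on the plant, with the following property. For every $b$ and every $\xi\in\mathbb R^n$ with $H\xi\ne0$, the set
$$F(\xi,R)=\{x:\ |H_jA^\tau x|\ge R\text{ for all }j\text{ with }H_j\xi\ne0\}$$
has a probe of radius $b$ and horizon $N$ when $R$ is large enough.

*Proof of Theorem 2.* **(a)** Take $q$ real if $\lambda$ is real. By controllability, a complex input pulse of length $n$ steers the linear system from $0$ to $q$. Superpose copies of this pulse, delayed by $k=0,1,\dots$ and weighted by $\eta(\lambda/|\lambda|)^k/(k+1)$, where $\eta>0$. Taking real parts gives an input $d$ and its response $s_t=X_t(d)$.

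Each pulse ends after $n$ steps, and its response is then invisible to $H$ and $C_{\rm tr}$. Hence $d_t$, $Hs_t$ and $C_{\rm tr}s_t$ are all $O(\eta/(t+1))$. Moreover, for $t\ge n$,
$$s_t=\eta\Big(\sum_{k=0}^{t-n}\frac{|\lambda|^{-k}}{k+1}\Big)\operatorname{Re}(\lambda^{t-n}q)+O(\eta/t).$$
We have $\|\operatorname{Re}(\lambda^tq)\|\ge c|\lambda|^t$. For nonreal $\lambda$, this holds because $\operatorname{Re}q$ and $\operatorname{Im}q$ are linearly independent. Thus $\|s_t\|\to\infty$, also when $|\lambda|=1$.

The attacker subtracts $Cs_t$ on the compromised sensors. As in [1], introduce the fake state $x^f_t=x_t-s_t$. The process $(x^f,y^c,u)$ obeys the attack-free equations with two changes:

- $w_t$ is shifted by $\varphi(x^f_t+s_t)-\varphi(x^f_t)-d_t$;
- $v_t$ is shifted by $\psi(x_t^f+s_t)-\psi(x^f_t)$, plus $C_{\rm tr}s_t$ on the trusted coordinates.

Both shifts are $O(\eta/(t+1))$. By the chain rule, the KL divergence of this process from the attack-free process is at most $c\eta^2$ on every horizon. Pinsker's inequality gives $\epsilon$-stealthiness for small $\eta$.

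The data-processing bound $\mathbf Q(E)\le(KL+\log2)/\log(1/\mathbf P(E))$ and Assumption 1 show that $x^f_t$ is bounded in probability. Hence $\|x_t\|\to\infty$ in probability.

**(b)** Fix $\delta$ and choose $b$ by (4). The ID combines three tests. If $r=0$, omit the first, take $T=n$, and call no state exposed.

*Test 1: the nonlinearities.* Call $I\subseteq\{1,\dots,r\}$ *deficient* if the rows $H_j$, $j\in I$, do not span the row space of $H$. For each such $I$, choose $\xi_I$ with $H_j\xi_I=0$ for $j\in I$ and $H\xi_I\ne0$. Lemma 6 gives probes for the sets $F(\xi_I,R)$, with a common $R$.

For $T=L(N+n)$ and a threshold $R_1$, put
$$I_k(x)=\{j:|H_jA^kx|<R_1\},\qquad0\le k\le T.$$
Call $x$ *exposed* if every slot has a start time $t_l$ for which $I_{t_l+\tau}(x)$ is deficient. Taking the first such time in each slot, together with the corresponding probe, assigns a schedule to $x$. Let $\Pi$ be the family of all these schedules.

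The schedule is determined by the position of $x$ relative to at most $2r(T+1)$ hyperplanes in $\mathbb R^n$. An arrangement of that many hyperplanes has $O(T^n)$ faces. Therefore $|\Pi|=O(L^n)$, uniformly in $R_1$. Fix $L$ so that $(1+|\Pi|)e^{-cL}\le\delta$ for every $R_1$, and run the schedule test.

*Test 2: large signals.* Choose $b_1$, independently of $t$, so that on $[t,t+T]$ the attack-free inputs or measurements exceed $b_1$ with probability at most $\delta$, and likewise for the noises $w,v$. Alarm if an input or a report in this interval exceeds $b_1$.

Let $\mathcal E$ be the event that this test is silent and the noises are bounded by $b_1$. The maps $\varphi,\psi$ are bounded, and the trusted sensors report truthfully. Hence there is a constant $C_2$ such that, on $\mathcal E$,
$$\|x_{t+k}-A^kx_t\|\le C_2,\qquad\|C_{\rm tr}A^kx_t\|\le C_2\qquad(0\le k\le T).\tag{9}$$

Now set $R_1=R+C_2\max_j\|H_jA^\tau\|$. If $x_t$ is exposed and $\mathcal E$ occurs, then at each time in its schedule the state lies in the corresponding set $F(\xi_I,R)$. By Lemma 5,
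$$\mathbf Q(\mathcal E,\ x_t\text{ exposed, no alarm})\le\delta.\tag{10}$$

*Test 3: stable modes.* Let $P_s$ and $P_u$ be the spectral projections of $A$ for $|\lambda|<1$ and $|\lambda|\ge1$. The ID can compute
$$\zeta_t=\sum_{k<t}A^{t-1-k}P_sBu_k.$$
The difference $P_sx_t-\zeta_t$ is the state of a stable linear system driven by $w+\varphi$. It is bounded in probability, uniformly over attacks. By Assumption 1, $\zeta_t$ is then bounded in probability under $\mathbf P$.

Alarm if $\|\zeta_t\|$ exceeds a time-independent threshold with false alarm probability at most $\delta$. For some $b_2$,
$$\mathbf Q(\|P_sx_t\|>b_2,\ \text{no alarm})\le\delta .\tag{11}$$

*Conclusion.* Suppose that $\mathcal E$ occurs, $\|P_sx_t\|\le b_2$, and $x_t$ is not exposed. Then $I_k(x_t)$ is not deficient for $n$ consecutive values $k\le T$, and $\|HA^kx_t\|\le cR_1$ for those values. Together with (9), this bounds $HA^kP_ux_t$ and $C_{\rm tr}A^kP_ux_t$ at $n$ consecutive times.

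Since (8) fails, the Hautus test shows that $A$, restricted to the range of $P_u$, is observable from $(H,C_{\rm tr})$. It is also invertible there. Hence $\|x_t\|<\alpha$ for a constant $\alpha$ independent of $t$ and of the attack.

By (10) and (11), $\mathbf Q(\|x_t\|\ge\alpha,\text{ no alarm})\le3\delta$. The total false alarm probability is at most $4\delta$. As $\delta$ is arbitrary, the system is secure. ∎

For $r=0$, (8) is the familiar support condition on unstable eigenvectors [1]–[3]. Each nonlinearity adds one row to it, just as a trusted sensor does. In particular, if $(A,H)$ is detectable, no sensor needs to be trusted.

The theorem also settles the value of state knowledge for this class. Whenever noisy measurements suffice for a perfect attack, no measurements are needed at all.

## VI. Illustrative Examples

**Example 1.** Consider
$$x_{t+1}=2x_t+\tanh x_t+u_t+w_t,\qquad y_t=x_t+v_t,\qquad u_t=-2y^c_t+e_t,$$
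with the only sensor compromised. The attack-free loop is $x_{t+1}=\tanh x_t-2v_t+e_t+w_t$, so Assumption 1 holds. By Theorem 2, the system is secure against an attacker who measures $x_t$ with any positive noise variance. Each of the following changes makes it perfectly attackable.

- *Remove the nonlinearity.* Then (8) holds.
- *Remove the attacker's noise.* Use the attack of [1], with $s_1=\eta$, $s_{t+1}=f(x_t)-f(x_t-s_t)$ and $y^c_t=y_t-s_t$ for $t\ge1$. The fake state differs from an attack-free trajectory only by a shift of $w_0$. The KL divergence is thus at most $\eta^2/(2R_w)$, despite the watermark, while $|s_t|\ge2^{t-1}|\eta|$.
- *Remove the watermark.* The attacker reports the output of an independent simulated loop, which has exactly the attack-free law. The input is then independent of $w_0$, and $x_t$ is an increasing function of $w_0$ with slope at least $2^{t-1}$. Hence $\mathbf Q(|x_t|\le\alpha)=O(\alpha2^{-t})$.

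**Example 2.** The limits in (L1) cannot be replaced by boundedness. Replace $\tanh$ by $\sin$ in Example 1, and subtract $s_t=2^t\pi$ from the measurements for $t\ge1$. Again only $w_0$ is shifted in the fake dynamics, so the KL divergence is bounded. By [1, Theorem 1], a KL bound $K$ gives $\epsilon$-stealthiness with $\epsilon=\sqrt{1-e^{-K}}<1$. The state diverges, so by Lemma 3 the system is not secure.

## VII. Conclusion

For the watermarked systems studied here, the gap between exact and noisy state knowledge is intrinsic. One compromised sensor with a conical peak secures the input-affine plants of Theorem 1. For the Lur'e plants of Theorem 2, perfect attacks exist exactly when an unstable mode is hidden from both the trusted sensors and the nonlinearities.

The proofs use exact Gaussian models and statistics based on rare events. The resulting thresholds and delays are finite and uniform in time, but may be far too large for implementation. Sharp delay bounds remain open. So do state-dependent input matrices and an exact criterion for periodic nonlinearities.

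## Appendix

**Proof of Lemma 6.** Choose $i$ with $H_i\xi\neq0$, and scale $\xi$ so that $H_i\xi=1$. Put
$$\ell=2n+1,\qquad\tau_k=\nu+n+k\ell\quad(0\le k\le n),\qquad\tau=\tau_n,\qquad N=\tau+n .$$
The blocks $[\tau_k-n,\tau_k+n]$ are disjoint and lie in $[\nu,N]$.

In the open-loop experiment, let $z_k=H_ix_{\tau_k}$, and let $\mu(x,d)$ stack the noise-free outputs at times $1,\dots,N$. Since $\varphi$ and $\psi$ are bounded, we have, uniformly in $x$ and $d$,
$$x_t=A^tx+X_t(d)+O(1),\qquad\mu(x,d)=Wx+\Gamma d+O(1).\tag{12}$$
Here $W$ stacks $CA,\dots,CA^N$, and $\Gamma d$ stacks the vectors $CX_t(d)$. By observability, $\|Ax\|\le c\|Wx\|$.

*Step 1: an output functional that isolates the nonlinearities.* We use parity relations [12]. Suppose that $Y_{-n},\dots,Y_n\in\mathbb R^p$ satisfy
$$\sum_{l=-n}^nY_l^TCA^{l+n}=0.\tag{13}$$
Expand $\sum_lY_l^Th(x_{\tau_k+l})$ from the start of block $k$. The free response cancels by (13). What remains is a linear function of $d$, plus terms that each depend on one variable $H_jx_t$ with $t$ in the block. Each of these terms is continuous and has finite limits at $\pm\infty$. The term depending on $z_k$ is $\rho(z_k)$, where
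$$\rho(z)=\Big(\sum_{l=1}^nY_l^TCA^{l-1}\Big)B\varphi_i(z)+Y_0^T\psi_i(z).$$

By observability, the row vector in parentheses can be chosen freely. Since $B$ is injective and $(\varphi_i,\psi_i)$ is nonconstant, we can choose $Y_0,\dots,Y_n$ so that $\rho$ is nonconstant. By observability again, we can then choose $Y_{-n},\dots,Y_{-1}$ to satisfy (13).

Let $\theta_0,\dots,\theta_n$ be the coefficients of the characteristic polynomial of $A^\ell$, with $\theta_n=1$. The Cayley–Hamilton theorem gives
$$\sum_k\theta_kH_iA^{\tau_k}=0.\tag{14}$$

If $\theta_k=0$, put $\rho_k=0$. Otherwise, since $\rho$ is nonconstant, we can choose $\rho_k\in\{\rho,-\rho\}$ whose supremum exceeds its limit as $\theta_kz\to+\infty$. Fix $\gamma>0$ so that each of these gaps is at least $7\gamma$.

Form $Y\in\mathbb R^{pN}$ by placing $\pm(Y_{-n},\dots,Y_n)$ or $0$ on block $k$, according to the choice of $\rho_k$, and zeros elsewhere. Then
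$$U(x,d):=Y^T\big(\mu(x,d)-\Gamma d\big)=\sum_k\rho_k(z_k)+U'(x,d)$$
is bounded. Here $U'$ is a sum of one-variable terms in the $H_jx_t$, over pairs $(j,t)$ with $\nu\le t\le N$ other than the pairs $(i,\tau_k)$. Call these the *remaining pairs*.

*Step 2: the inputs.* By (L3) and superposition, the values $HX_t$, $\nu\le t\le N$, can be prescribed freely in the range of $H$. The rows of $H$ are nonzero and pairwise nonparallel. Hence some input $d^\infty$ satisfies $H_iX_{\tau_k}(d^\infty)=0$ for all $k$, and $H_jX_t(d^\infty)\ne0$ for all remaining pairs.

Suppose that $\|Wx\|\le\Lambda$ and that $d$ is within a fixed distance of $\Lambda^2d^\infty$. By (12), $H_jx_t=\Lambda^2H_jX_t(d^\infty)+O(\Lambda)$. Every term of $U'$ therefore saturates, and uniformly as $\Lambda\to\infty$,
$$U(x,d)=S+\sum_k\big(\rho_k(z_k)-\sup\rho_k\big)+o(1)\tag{15}$$
for a constant $S$.

We next find inputs that make the sum in (15) at least $-\gamma$. For fixed $x$, put $\tilde d_t=d_t+\varphi(x_t)$. The map $d\mapsto\tilde d$ is a triangular shear that preserves volume and moves points by a bounded amount. Also,
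$$z_k=H_iA^{\tau_k}x+H_iX_{\tau_k}(\tilde d).$$
The linear map $\tilde d\mapsto(H_iX_{\tau_k}(\tilde d))_k$ is onto and annihilates $d^\infty$. We can therefore place the $z_k$ in any prescribed open intervals, in particular in intervals where each $\rho_k$ is within $\gamma/(n+1)$ of its supremum.

It follows that there are $b',c_2>0$, independent of $\Lambda$, with the following property. For every $\|x\|\le b$, the set
$$\mathcal D_x=\Big\{d:\ \|d-\Lambda^2d^\infty\|\le b',\ \ \sum_k\big(\rho_k(z_k)-\sup\rho_k\big)\ge-\gamma\Big\}$$
has volume at least $c_2$.

Let $\omega(d)\in[0,1]$ be continuous, equal to $1$ within distance $b'$ of $\Lambda^2d^\infty$, and zero beyond distance $b'+1$. By (L3), choose $\Delta$ with
$$HX_\tau(\Delta)=sH\xi,\qquad HX_t(\Delta)=0\quad(t\ne\tau).$$
For $d\in\operatorname{supp}\omega$, (12) and (14) show that the input $d+\Delta$ gives
$$\sum_k\theta_kz_k\ge s-C_3,$$
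with $C_3$ independent of $x$, $s$ and $\Lambda$. Some term then satisfies $\theta_kz_k\ge(s-C_3)/(n+1)$. Fix $s>C_3$ so large that this forces $\rho_k(z_k)\le\sup\rho_k-6\gamma$.

By (15), for $\|Wx\|\le\Lambda$ and $d\in\operatorname{supp}\omega$,
$$U(x,d+\Delta)\le S-6\gamma+o(1),\qquad U(x,d-\Delta)\le S+o(1).\tag{16}$$

*Step 3: honest reports.* Let $a$ stack the vectors $R_v^{-1/2}CX_t(\Delta)$ and $R'^{-1/2}h'(X_t(\Delta))$ for $1\le t\le N$. Put $\kappa_0=e^{\|a\|^2/2}$. With $E_\Lambda$ from Lemma 2, define
$$\chi(d,y)=e^{\Lambda(2\gamma-S)}\omega(d)E_\Lambda(y-\Gamma d),\qquad\kappa_\pm=\kappa_0e^{\pm\Lambda(3\gamma-Y^T\Gamma\Delta)} .$$
For the honest channel and $j\in\{-1,0,1\}$, the integrand in (2) associated with the input $d+j\Delta$ has absolute value
$$\kappa_0^{|j|}\,\omega(d)\exp\Big(\Lambda\big[2\gamma+3j\gamma+U(x,d+j\Delta)-S\big]\Big)\,G\big(Wx+O(1)\big).$$
The $O(1)$ term is bounded independently of $x$, $d$ and $\Lambda$.

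If $\|Wx\|>\Lambda$, this expression tends to zero uniformly, because $U$ is bounded and $G$ has Gaussian decay. If $\|Wx\|\le\Lambda$, then (16) bounds it by $e^{-\gamma\Lambda+o(\Lambda)}$ for $j=\pm1$. The support of $\omega$ has bounded volume, so both negative terms in (2) tend to zero uniformly in $x$.

For $\|x\|\le b$, integration over $\mathcal D_x$ shows that the positive term is at least $e^{\gamma\Lambda-o(\Lambda)}$. Fix $\Lambda$ so large that (P1) holds.

*Step 4: forged reports.* Let $x\in F(\xi,R)$, and let $d$ lie in the now fixed compact set $\operatorname{supp}\omega$. Compare the trajectories under $d$ and $d\pm\Delta$. Up to time $\tau$ they differ by exactly $\pm X_t(\Delta)$, because $HX_t(\Delta)=0$ for $t<\tau$.

At time $\tau$, the nonlinearities with $H_j\xi=0$ have unchanged arguments. For the others, $|H_jx_\tau|\ge R-O(1)$ and the argument moves by a fixed amount. By (L1), their values change by $o(1)$ as $R\to\infty$. After time $\tau$ we again have $HX_t(\Delta)=0$, and Lipschitz continuity keeps the error $o(1)$ over the finite window.

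The whitened means of the attacker's observations therefore move by $a_\pm=\pm a+o(1)$, uniformly in $x$ and $d$. Choose $\sigma$ such that
$$\operatorname{vol}(\operatorname{supp}\omega)\,e^{-\sigma^2/2}\sup\chi\le\tfrac14.$$
Since $4\kappa_+\kappa_-=4e^{\|a\|^2}$, Lemma 1 applies with this $\sigma$ once $R$ is large enough. Integrating its conclusion over $d$ proves (P2). ∎
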